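# On the Worst-Case Rate of Convergence for Randomly Indexed Sums, with an Application to Sequential Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the partial sums of independent centred random variables with finite variances, and let $s_n^2=\operatorname{Var}S_n\to\infty$. Consider the random indices $N\ge n$ which, for every $p$, can be predicted from the first $k(p)$ observations with error probability at most $p$. We show that the worst uniform distance between the law of $S_N/s_N$ and the normal law equals, up to absolute constants, the worst such distance for constant indices $m\ge n$ plus
$$\int_0^1\min\{1,D_{k(p)}(p)/s_n\}\,dp,$$
where $D_k$ is Lévy's dispersion function of $S_k$. The lower bound assumes continuous summands or an independent randomization. With a truncated Lyapunov ratio as first term, the upper bound extends to indices that are only approximately predictable. This sharpens a theorem of Fotopoulos and extends one of Landers and Rogge. An application to the Wolverton–Wagner estimator is given.

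*Key words and phrases.* Random central limit theorem, Berry–Esseen inequality, dispersion function, Hausdorff metric, recursive density estimator.

## 1. Introduction

Our purpose is to determine how much accuracy the normal approximation can lose when the number of summands depends on the summands. The question arises in sequential density estimation, where it was studied by Carroll [3], Isogai [8], Basu and Sahoo [1] and Fotopoulos [6].

Let $\{\mathcal F_k;k\ge0\}$ be a filtration, and let $U_k$ be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with $EU_k=0$ and $EU_k^2=\sigma_k^2<\infty$. Write $S_n=\sum_{i\le n}U_i$ and $s_n^2=ES_n^2$. We always assume $s_1>0$ and $s_n\to\infty$. With $g(y)=\min\{y^2,|y|^3\}$, put
$$L_n=s_n^{-3}\sum_{i\le n}E|U_i|^3,\qquad \ell_n=\sum_{i\le n}Eg(U_i/s_n)\le\min\{1,L_n\}.$$
An *index* is a positive integer-valued random variable $N$, and
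$$\Delta(N)=\sup_x|P(S_N\le xs_N)-\Phi(x)|.$$
We set $\Delta_n^*=\sup_{m\ge n}\Delta(m)$, $\ell_n^*=\sup_{m\ge n}\ell_m$, $[x]=\max\{1,\lfloor x\rfloor\}$ and $\lg x=\max\{1,\log x\}$. The letters $c,c_1,\dots$ denote positive constants, and $c$ may change from line to line.

Suppose that $T_n/n\to T>0$ in probability. For identically distributed summands, $\Delta(T_n)\to0$ by Blum, Hanson and Rosenblatt [2]. Landers and Rogge [9] found the exact rate for constant $T$. The recent paper of Tuong [13] gives rates under Rotar's condition for indices independent of the summands, and convergence without a rate for dependent ones.

The strongest rates known to us for dependent $T$ are those of Landers and Rogge [12], for identically distributed summands, and their extension by Fotopoulos [6]. Both assume third moments, a positive lower bound for $T$, and
$$\rho(\sigma(T),\mathcal F_k):=\sup_{A\in\sigma(T)}\inf_{B\in\mathcal F_k}P(A\triangle B)=O(s_k^{-\alpha}(\lg s_k)^\beta).\tag{1.1}$$
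If $s_n$ and $L_n$ behave like powers of $n$, the error that [6] attributes to $T$ is $L_ns_n^{1-\alpha}$, apart from logarithms.

We shall replace this product by the sum $L_n+s_n^{-\alpha}$, with the exact logarithmic factor. This follows from a non-asymptotic inequality which needs only second moments and no assumption on the rate of growth of $s_n$. It allows any rate of dependence, and it covers cases in which $\rho(\sigma(T),\mathcal F_k)$ does not tend to zero. For exactly predictable indices $N\ge n$ we prove a matching lower bound for every sequence of summands and every rate of dependence, allowing randomization if there are atoms.

Telescoping along successive approximations is an idea of Landers and Rogge [10, 12], and our comparison of neighbouring indices follows [9, 12]. The form of our integral recalls the quantile condition of Doukhan, Massart and Rio [5]. The new device in the upper bound is to revise the prediction of $N$ only when the current partial sum is typical. This removes the need for tail estimates.

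The results are stated in Section 2 and proved in Section 3. Section 4 treats the density estimator, and the lemmas are collected in Section 5.

## 2. The Order of Approximation for $S_N$

For $0<p<1$, let $D_k(p)$ be the least length of a closed interval $I$ with $P(S_k\in I)\ge1-p$, and put $D_\infty(p)=\infty$. This is Lévy's dispersion function. It is nonincreasing in $p$ and, by independence, nondecreasing in $k$. We compare indices in the pseudometric
$$d(m,m')=\min\{1,|\log(s_m^2/s_{m'}^2)|\}.$$

Let $n(\cdot):(0,1)\to\{1,2,\dots\}$ be nondecreasing and $k(\cdot):(0,1)\to\{0,1,\dots,\infty\}$ nonincreasing. We use the following conditions.

**A1:** $P(N<n(p))\le p$ for all $p$.

**A2:** Whenever $k(p)<\infty$, some $\mathcal F_{k(p)}$-measurable index $N'$ satisfies $P(d(N,N')>p^2)\le p$.

**A2′:** Whenever $k(p)<\infty$, some $\mathcal F_{k(p)}$-measurable index $N'$ satisfies $P(N\ne N')\le p$.

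**A3:** Either all $U_i$ have continuous distributions, or there is an $\mathcal F_0$-measurable uniform random variable.

Condition A3 is used only for lower bounds, and it can always be arranged by enlarging the probability space. Our main results are the next two theorems.

**Theorem 1.** *There is an absolute constant $c$ such that A1 and A2 imply*
$$\Delta(N)\le c\int_0^1\min\Big\{1,\ \ell^*_{n(p)}+\frac{D_{k(p)}(p)}{s_{n(p)}}\Big\}dp,\tag{2.1}$$
*while A1 and A2′ imply*
$$\Delta(N)\le c\int_0^1\min\Big\{1,\ \Delta^*_{n(p)}+\frac{D_{k(p)}(p)}{s_{n(p)}}\Big\}dp.\tag{2.2}$$

Given $k(\cdot)$, let $W_n$ and $W_n'$ be the suprema of $\Delta(N)$ over all indices $N\ge n$ satisfying A2 and A2′, respectively. Put
$$\Gamma_n=\int_0^1\min\{1,D_{k(p)}(p)/s_n\}\,dp.$$

**Theorem 2.** *There are absolute constants $c_1,c_2$ such that, under A3, for every $k(\cdot)$ and every $n$,*
$$c_1(\Delta_n^*+\Gamma_n)\le W_n'\le c_2(\Delta_n^*+\Gamma_n),\qquad W_n'\le W_n\le c_2(\ell_n^*+\Gamma_n).$$

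In the identically distributed case this gives a criterion for the classical rate.

**Corollary 1.** *Let the $U_i$ be identically distributed with $E|U_1|^3<\infty$, and assume A3. Then $W_n=O(n^{-1/2})$ if and only if*
$$\int_0^1\{k(p)\lg(1/p)\}^{1/2}dp<\infty.\tag{2.3}$$
*The same holds for $W_n'$.*

We next specialize to the setting of [6]. Fix $0<\alpha\le1$ and $\beta\in\mathbf R$, and put $\omega_k=s_k^{-\alpha}(\lg s_k)^\beta$.

**B1:** $s_n\asymp n^\gamma$ and $L_n=O(n^{-\delta})$, where $0<\delta\le\gamma$.

**B2:** $T\ge t_0$ for a constant $t_0>0$, and the indices $T_n$ satisfy $P(|s_{T_n}^2s_{[nT]}^{-2}-1|>\epsilon_n)=O(\epsilon_n^{1/2})$, where $0\le\epsilon_n\to0$.

**B3:** One of the following holds.

- (a) $\rho(\sigma(T),\mathcal F_k)=O(\omega_k)$.
- (b) $\sigma_m^2=O(s_m^2/m)$, and there are $\mathcal F_k$-measurable $T^{(k)}>0$ with $P(|\log(T^{(k)}/T)|>\omega_k^2)=O(\omega_k)$.

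**Corollary 2.** *Under B1–B3,*
$$\Delta(T_n)=O(\epsilon_n^{1/2}+n^{-\delta}+\eta_n),\tag{2.4}$$
*where*
$$\eta_n=\begin{cases}s_n^{-1}&\alpha=1,\ \beta<-3/2,\\ s_n^{-1}\lg\lg n&\alpha=1,\ \beta=-3/2,\\ s_n^{-1}(\lg n)^{\beta+3/2}&\alpha=1,\ \beta>-3/2,\\ s_n^{-\alpha}(\lg n)^{\beta+\alpha/2}&\alpha<1.\end{cases}$$
*The same bound holds when $S_{T_n}$ is normed by $s_{[nT]}$. Conversely, if B1 and A3 hold and $n^{-\delta}=o(\eta_n)$, then some $T$ with values in $\{1,2\}$ satisfies B3(a) and $\limsup\Delta(nT)/\eta_n>0$.*

**Remarks.** (i) The growth conditions of [6] are stated as upper bounds but used as exact orders. We therefore compare under $s_n\asymp n^\gamma$ and $L_n\asymp n^{-\delta}$, where condition C2 of [6] means $\delta<\gamma$. Theorem 1 of [6] gives $O(\epsilon_n^{1/2}+\delta_n)$, with $\delta_n$ equal to $n^{\gamma-\delta}\eta_n$ up to a power of $\log n$. We have $n^{-\delta}+\eta_n=o(\delta_n)$, except when $\alpha=1$ and $\beta<-3/2$, where both are of order $L_n$. Outside that case $\delta_n$ is therefore not optimal, contrary to Remark (i) in [6, Section 2]. The order $\epsilon_n^{1/2}+L_n$ holds for every $\alpha>\delta/\gamma$.

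(ii) For identically distributed summands under B3(a), the sharp orders are due to Landers and Rogge [12], and we claim no novelty for that case of Corollary 2.

(iii) Let the $U_i$ be independent symmetric signs with their natural filtration, and let $T=\exp(\sum2^{-i}U_i)$. Then $T$ determines every $U_i$ almost surely, so $\rho(\sigma(T),\mathcal F_k)=1/2$ for all $k$ and (1.1) fails. However, B3(b) holds with $\alpha=1$ and $\beta=-2$. Hence $\Delta([nT])=O(n^{-1/2})$.

(iv) Theorem 1 needs no deterministic lower bound for $N$. Its optimality is proved here only for constant $n(\cdot)$.

## 3. Proofs

Throughout, $p_j=2^{-j}$, and $S_k'$ is a copy of $S_k$ independent of all other variables. For $X\ge0$ let $Q_X(u)=\min\{y\ge0:P(X>y)\le u\}$, so that $EX=\int_0^1Q_X$. Every nonincreasing function $r\ge0$ satisfies
$$p\,r(p)\le\int_0^1r\le\sum_{j\ge1}p_jr(p_j)\le2\int_0^1r.\tag{3.1}$$

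**Proof of Theorem 1.** We begin with a construction common to both assertions. For (2.2), let $d$ denote the discrete metric, so that A2′ takes the form A2.

Let $r(p)$ be the relevant integrand, which is nonincreasing, and take any $R>\int_0^1r$. We must show that $\Delta(N)\le cR$. Put $\vartheta=2^{-8}$. We may assume $R\le\vartheta^2/2$. Choose $J$ with $R/\vartheta\le p_J<2R/\vartheta$. By (3.1),
$$p_J\le\vartheta,\qquad r(p_j)\le\vartheta\quad(1\le j\le J).\tag{3.2}$$
Write $k_0=0$, $k_j=k(p_j)$, $n_j=n(p_j)$ and $\kappa=k_J$, which is finite by (3.2). Put $a_j=R+r(p_j)$, so that $\sum_{j\ge1}p_ja_j\le3R$.

Under Lebesgue measure, the function $p\mapsto\max\{m:P(N<m)\le p\}$ has the law of $N$, and by A1 it dominates $n(p)$. Hence
$$E\ell_N^*\le R\ \text{ in case (2.1)},\qquad E\Delta_N^*\le R\ \text{ in case (2.2)}.\tag{3.3}$$

For $1\le j\le J$, let $N_j$ be the maximum of $n_j$ and the predictor supplied by A2 at $p_j$. Then $P(d(N,N_j)>p_j^2)\le2p_j$. Let $I_j$ be a closed interval of length $D_{k_j}(p_j)$ with $P(S_{k_j}\in I_j)\ge1-p_j$. Define
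$$M_0=n_1,\qquad M_j=\begin{cases}N_j&\text{if }S_{k_j}\in I_j,\\ M_{j-1}&\text{otherwise,}\end{cases}\qquad M=M_J.$$
Then $M_j$ is $\mathcal F_{k_j}$-measurable, and $M_j,M_{j-1}\ge n_j$. Moreover,
$$P(d(N,M_j)>p_j^2)\le3p_j,\qquad Ed(M_j,M_{j-1})\le12p_j,\tag{3.4}$$
the second inequality because $Ed(N,M_j)\le4p_j$ for $0\le j\le J$.

Suppose that for each $m\ge n_J$ we have a mean-zero martingale $\{G_k(m);k\le\kappa\}$, bounded by 1, such that for $1\le j\le J$ and $m,m'\ge n_j$,
$$|G_{k_j}(m)-G_{k_j}(m')|\le c\,a_j\,d(m,m')\quad\text{on }\{S_{k_j}\in I_j\}.\tag{3.5}$$
The martingale property gives $EG_{k_j}(M_{j-1})=EG_{k_{j-1}}(M_{j-1})$, and $M_j=M_{j-1}$ outside $\{S_{k_j}\in I_j\}$. Thus, by (3.4),
$$|EG_\kappa(M)|=\Big|\sum_{j=1}^JE\{G_{k_j}(M_j)-G_{k_j}(M_{j-1})\}\Big|\le c\sum_jp_ja_j\le cR.\tag{3.6}$$

To verify (3.5) we need two estimates. Fix $j$, and abbreviate $k=k_j$ and $s=s_{n_j}$. We have $P(|S_k-S_k'|>D_k(u))\le2u$. Also $\min\{1,D_k(u)/s\}$ is at most $r(u)$ for $u\le p_j$, and at most $r(p_j)$ for $u>p_j$. Therefore
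$$e_j:=E\min\{1,|S_k-S_k'|/s\}\le2\int_0^{1/2}\min\{1,D_k(u)/s\}\,du\le2R+r(p_j).\tag{3.7}$$
Conditioning on $\{S_k\in I_j\}$, which has probability at least $1/2$, we obtain for $y\in I_j$
$$E\min\{1,|y-S_k'|/s\}\le r(p_j)+2e_j\le4a_j.\tag{3.8}$$

**Proof of (2.2).** By (3.2) and Lemma 3, $D_{n_J}(p_J)\ge s_{n_J}/2>D_\kappa(p_J)$. Hence $\kappa<n_J$. Fix $x$ and take
$$G_k(m)=P(S_m\le xs_m\mid\mathcal F_k)-P(S_m\le xs_m).$$
Let $k=k_j$ and $m\ge n_j$, and let $F$ be the distribution function of $S_m-S_k$. When $S_k=y\in I_j$, Lemma 3 and (3.8) give
$$|G_k(m)|=|E\{F(xs_m-y)-F(xs_m-S_k')\}|\le4a_j+D_k(1/2)/s+4\Delta(m)\le8a_j.$$
This proves (3.5). By (3.6), $\Delta(M)\le cR+E\Delta_M^*$. Since $P(M\ne N)\le3p_J\le cR$, (3.3) yields $\Delta(N)\le cR$.

**Proof of (2.1).** Apply Lemma 2 with $m=n_J$ and $k=\min\{\kappa,n_J\}$. By (3.2), its right side is at most $4(\vartheta+2p_J)+8\vartheta<1/8$. Hence
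$$\kappa<n_J,\qquad b:=s_\kappa^2\le s_{n_J}^2/8.\tag{3.9}$$
Fix $x$ and put
$$H(v,y)=\Phi\Big(\frac{x\sqrt v-y}{\sqrt{v-b}}\Big),\qquad G_k(m)=E(H(s_m^2,S_\kappa)\mid\mathcal F_k)-EH(s_m^2,S_\kappa).$$
Lemma 1, applied to $S_m-S_\kappa$ and to $S_m$, shows that for $m\ge n_J$
$$|P(S_m\le xs_m\mid\mathcal F_\kappa)-\Phi(x)-G_\kappa(m)|\le c\ell_m.\tag{3.10}$$

We check (3.5), again with $k=k_j$ and $s=s_{n_j}$. Write $\tau=\sqrt{v-b}$, $z=(x\sqrt v-y)/\tau$ and $\varphi=\Phi'$. Then
$$\partial_yH=-\frac{\varphi(z)}{\tau},\qquad v\,\partial_v\partial_yH=\frac{\varphi(z)}{2\tau}\Big(\frac{zy}{\tau}-\frac{z^2b}{\tau^2}+\frac v{\tau^2}\Big).$$
For $v\ge s^2$ we have $\tau^2\ge7v/8$, so both expressions are at most $cs^{-1}(1+|y|/s)$ in absolute value, uniformly in $x$. Consequently, for $m,m'\ge n_j$, the function $\Psi=H(s_m^2,\cdot)-H(s_{m'}^2,\cdot)$ satisfies
$$|\Psi'(y)|\le c\,d(m,m')\,s^{-1}(1+|y|/s).$$

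By Chebyshev's inequality, $I_j$ meets $[-2s_k,2s_k]$. Thus $|y|\le r(p_j)s+2s_k\le s$ for $y\in I_j$. Put $V=S_\kappa-S_k$ and $\zeta=|y-S_k'|/s$. These are independent, and $E|V|\le s$. When $S_k=y\in I_j$, it follows that
$$|G_k(m)-G_k(m')|=|E\{\Psi(y+V)-\Psi(S_k'+V)\}|\le c\,d(m,m')\,E(\zeta+\zeta^2).$$
Now $\zeta+\zeta^2\le\min\{1,\zeta\}+2\zeta^2$, and Lemma 2 with (3.7) gives
$$E\zeta^2=(y^2+s_k^2)/s^2\le2r(p_j)+9s_k^2/s^2\le ca_j.$$
Together with (3.8), this proves (3.5).

If $M\ge N$, then $\ell_M\le\ell_N^*$. If $M<N$ and $d(N,M)\le p_J^2$, then $\ell_M\le(s_N/s_M)^3\ell_N\le2\ell_N^*$. So (3.3), (3.4), (3.6) and (3.10) yield
$$E\ell_M\le cR,\qquad\Delta(M)\le cR.\tag{3.11}$$

It remains to pass from $M$ to $N$. Let $p=p_J$ and $|x|\le1/p$. For $m\ge n_J$, the set $\{i:d(i,m)\le p^2\}$ is a finite interval of integers $[m_1,m_2]$, on which $|s_i-s_m|\le p^2s_m$. Using (3.9), we have
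$$s_{m_1}^2-s_\kappa^2\ge s_m^2/4,\qquad s_{m_2}^2-s_{m_1}^2\le4p^2s_m^2.$$
By Doob's inequality, $Z=\max_{m_1\le i\le m_2}|S_i-S_{m_1}|$ satisfies $EZ\le4ps_m$.

Suppose that $M=m$, that $d(N,M)\le p^2$, and that exactly one of $S_N\le xs_N$ and $S_M\le xs_M$ holds. Then
$$|S_{m_1}-xs_m|\le Z+ps_m.$$
Since $\mathcal F_\kappa$, $S_{m_1}-S_\kappa$ and $Z$ are independent, Lemma 1 bounds the conditional probability of this inequality, given $\mathcal F_\kappa$, by $c(p+\ell_m)$. Summing over $m$,
$$|P(S_N\le xs_N)-P(S_M\le xs_M)|\le3p+c(p+E\ell_M)\le cR.$$
With (3.11), this gives the required bound for $|x|\le1/p$. By monotonicity it extends to all $x$, at an additional cost of $1-\Phi(1/p)\le p$. Theorem 1 is proved. ∎

**Proof of Theorem 2.** The upper bounds are Theorem 1 with $n(p)\equiv n$. Constant indices are admissible, so $W_n'\ge\Delta_n^*$. It remains to show $W_n'\ge c\Gamma_n$. As $\Gamma_n\le1$, we may assume $\Delta(n)\le1/8$.

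Let $\chi(y)=\max\{-4,\min\{y,4\}\}$ and $C_A(n)=\operatorname{Cov}(1_A,\chi(S_n/s_n))$. Every index satisfies $|E\chi(S_N/s_N)|\le8\Delta(N)$. If $N=n$ on $A$ and $N=m\ge n$ outside $A$, then
$$E\chi(S_N/s_N)=C_A(n)-C_A(m)+P(A)E\chi(S_n/s_n)+P(A^c)E\chi(S_m/s_m).$$
Therefore
$$|C_A(n)-C_A(m)|\le8\Delta(N)+8\Delta_n^*.\tag{3.12}$$

Take $A=A^\pm$ from Lemma 4, with $k_j=\min\{k(p_j),n\}$ for $j\ge1$. By Lemma 4(i), $N$ satisfies A2′, because $k(p)\ge k_j$ for $p_{j+1}\le p<p_j$. Letting $m\to\infty$ in (3.12) gives $|C_{A^\pm}(n)|\le16W_n'$. By Lemma 3, $D_n(p_j)\ge s_n/2$. Thus Lemma 4(ii) and (3.1) give
$$32W_n'\ge\frac1{96}\sum_{j\ge1}p_j\min\{1,D_{k_j}(p_j)/s_n\}\ge\frac{\Gamma_n}{192}.\qquad∎$$

**Proof of Corollary 1.** Let $EU_1^2=1$. We have $\ell_n^*=O(n^{-1/2})$, and $n^{1/2}\Gamma_n$ increases to $\int_0^1D_{k(p)}(p)\,dp$. By Theorem 2, it suffices to show that this integral is finite exactly when (2.3) holds. We may assume $1\le k(p)<\infty$, since $\int_0^1D_1<\infty$.

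By the central limit theorem there is $m_0$ such that $P(\pm S_m>\sqrt m/2)\ge1/4$ for $m\ge m_0$. For $p\le1/16$ let $q=\lfloor\log_4(1/p)\rfloor-1$. If $k\ge m_0q$, division into $q$ nearly equal blocks gives $P(\pm S_k>c\sqrt{kq})\ge4^{-q}>p$. Hence, for all $k$,
$$\{k\lg(1/p)\}^{1/2}\le c\{D_k(p)+\lg(1/p)\}.$$
This proves the necessity of (2.3).

For sufficiency, let $X=|U_1|V^{-1/4}$, with $V$ uniform on $(0,1)$ and independent of $U_1$. Then $EX^3<\infty$ and $P(X>y)=E\min\{1,U_1^4/y^4\}$. If $y^2\ge2k$, truncating the summands at $y$ moves the mean of $S_k$ by at most $y/2$. Lemma 5 with exponent 4 then gives
$$P(|S_k|>y)\le c_3kP(X>y)+2e^{-y^2/(c_3k)},$$
where we take $c_3\ge1$. With $k_j=k(p_j)$ and $u_j=p_j/(2c_3k_j)$, we obtain
$$D_{k_j}(p_j)\le c\sqrt{jk_j}+2Q_X(u_j).$$
Since $u_{j+1}\le u_j/2$, we have $\sum u_jQ_X(u_j)^3\le2EX^3$. By Hölder's inequality,
$$\sum p_jQ_X(u_j)\le c\Big(\sum p_j\sqrt{k_j}\Big)^{2/3}(EX^3)^{1/3}.$$
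By (3.1), condition (2.3) therefore makes the integral finite. ∎

**Proof of Corollary 2.** Under B3(a), Lemma 6 provides an $\mathcal F_k$-measurable index that equals $[nT]$ outside an event of probability $O(\omega_k)$. Under B3(b) we may take $T^{(k)}\ge t_0$, and the variance condition gives $d(m,m')\le c|\log(m/m')|$. Hence $d([nT],[nT^{(k)}])\le c(\omega_k^2+1/n)$ outside an event of probability $O(\omega_k)$. Also, B1 and B2 give $P(T_n<[c_4n])=O(\epsilon_n^{1/2})$ for some $c_4$.

Let $\bar k(p)$ be the least $k\ge1$ with $c_5\omega_k\le p$, where $c_5$ is large. Then $T_n$ satisfies A1 and A2 with
$$k(p)=\bar k(p),\quad n(p)=[c_4n]\qquad\text{for }p\ge c_5(\epsilon_n^{1/2}+n^{-1/2}),$$
and with $k(p)=\infty$, $n(p)=1$ for smaller $p$. By Hölder's inequality, $n^{-1/2}\le L_n$. So Theorem 1 gives
$$\Delta(T_n)\le c\Big(\epsilon_n^{1/2}+n^{-\delta}+\int_0^1\min\{1,D_{\bar k(p)}(p)/s_n\}\,dp\Big).\tag{3.13}$$

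Put
$$w(p)=s_{\bar k(p)}\asymp p^{-1/\alpha}(\lg(1/p))^{\beta/\alpha},\qquad \psi(p)=w(p)(\lg(1/p))^{1/2},$$
and $\pi_n=s_n^{-\alpha}(\lg n)^{\beta+\alpha/2}$. Direct calculation gives
$$\psi(\pi_n)\asymp s_n,\qquad\pi_n=O(\eta_n),\qquad s_n^{-1}\int_{\pi_n}^1\psi\asymp\eta_n.\tag{3.14}$$
Let $\theta=\delta/\gamma$, so that $L_k=O(s_k^{-\theta})$. Lemma 5 with exponent 3 yields
$$D_{\bar k(p)}(p)\le c\psi(p)+c\,w(p)^{1-\theta/3}p^{-1/3}.$$
By (3.14), the first term contributes $O(\eta_n)$ to (3.13). For the second term there are three cases.

- If $\theta<1$, it is at most $c(w(p)+p^{-1/\theta})$, and $\int_0^1\min\{1,p^{-1/\theta}/s_n\}\,dp=O(n^{-\delta})$.
- If $\theta=1$, $\alpha=1$ and $\beta<-3/2$, it is of order $p^{-1}(\lg(1/p))^{2\beta/3}$, which is integrable.
- In the other cases with $\theta=1$, we have $pw(p)\ge c(\lg(1/p))^{-3/2}$, so the term is $O(\psi(p))$.

This proves (2.4). The change of norming follows from B2 and the bound $\sup_x|\Phi(ux)-\Phi(x)|=O(|u-1|)$ as $u\to1$.

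For the converse, note that $L_{\bar k(p)}=O(p^{\theta/2})$. Lemma 1 then gives $P(\pm S_{\bar k(p)}>\sqrt{\theta/2}\,\psi(p))>p$ for small $p$. For such $p$, therefore, $D_{\bar k(p)}(p)\ge c\psi(p)$. Apply Lemma 4 with $k_j=\bar k(p_j)$. Since $w(\pi_n)=o(s_n)$, for large $n$ we have $k_j\le n$ whenever $p_j\ge\pi_n$. By (3.14),
$$C_{A^+}(n)-C_{A^-}(n)\ge c\eta_n\quad\text{for large }n.\tag{3.15}$$

Both variables $T^\pm=2-1_{A^\pm}$ satisfy B3(a), since $\rho(\sigma(T^\pm),\mathcal F_k)\le p_{j+1}<c_5\omega_k$ for $k\ge1$ with $k_j\le k<k_{j+1}$. Suppose that $\Delta(nT^\pm)=o(\eta_n)$ for both signs. Then (3.12) gives $C_{A^\pm}(n)-C_{A^\pm}(2n)=o(\eta_n)$. Sum along $n,2n,4n,\dots$, using Lemma 4(iii) and $\sum_i\eta_{2^in}=O(\eta_n)$. We obtain $C_{A^\pm}(n)=o(\eta_n)$, contradicting (3.15). ∎

## 4. The Order of Approximation for $f_{T_n}(t)$

Let $X_1,X_2,\dots$ be independent with density $f$, let $\mathcal F_k=\sigma(X_1,\dots,X_k)$, and fix $t$. The Wolverton–Wagner estimator is
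$$f_n(t)=n^{-1}\sum_{j\le n}Y_j,\qquad Y_j=h_j^{-1}K((t-X_j)/h_j).$$
We put $U_j=Y_j-EY_j$ and keep the assumption $s_1>0$. For some integer $\nu\ge1$ we require:

**K:** $K$ is bounded and measurable, $\int(1+|u|^\nu)|K(u)|\,du<\infty$, $\int K=1$, and $\int u^iK(u)\,du=0$ for $1\le i<\nu$.

**H:** $h_j=j^{-\lambda}$ with $1/(\nu+1)\le\lambda<1$.

**F:** $f$ is bounded, has a bounded derivative of order $\nu$, and $f(t)>0$.

**Theorem 3.** *Under K, H, F, B2 and B3, we have $s_n\asymp n^{(1+\lambda)/2}$ and*
$$\sup_x|P(T_n(f_{T_n}(t)-f(t))\le xs_{T_n})-\Phi(x)|=O(\epsilon_n^{1/2}+n^{-(1-\lambda)/2}+\eta_n).$$
*The same holds with $s_{[nT]}$ in place of $s_{T_n}$. The variance condition in B3(b) is automatic.*

**Proof.** By dominated convergence, $\sigma_j^2\sim j^\lambda f(t)\int K^2$, and $E|U_j|^3=O(j^{2\lambda})$. Thus B1 holds with $\gamma=(1+\lambda)/2$ and $\delta=(1-\lambda)/2$, and $\sigma_m^2=O(s_m^2/m)$.

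Taylor's formula gives $|EY_j-f(t)|\le ch_j^\nu\le cj^{\lambda-1}$. Hence
$$|m(f_m(t)-f(t))-S_m|/s_m\le cm^{\lambda-\gamma}=cm^{-\delta}.$$
Since $T_n\ge[c_4n]$ outside an event of probability $O(\epsilon_n^{1/2})$, the first bound follows from Corollary 2 and the Lipschitz continuity of $\Phi$. The norming is changed as before. ∎

**Comment.** For $\nu=2$ and $\lambda=1/3$, the bound is $O(\epsilon_n^{1/2}+n^{-1/3})$ whenever $\alpha>1/2$. In [6] one needs $\lambda>1/3$, and the term $\delta_n$ is $n^\lambda s_n^{-\alpha}$ apart from logarithms. That term diverges for every $\alpha\le1/2$, whereas our bound tends to zero for every $\alpha>0$.

## 5. Auxiliary Results

**Lemma 1** (Osipov and Feller; see [4] for this form). *If $\xi_1,\dots,\xi_m$ are independent and centred with total variance 1, then*
$$\sup_x\Big|P\Big(\sum\xi_i\le x\Big)-\Phi(x)\Big|\le4.1\sum Eg(\xi_i).$$

Note that $g(uy)\le u^3g(y)$ for $u\ge1$. So if $k<i\le m$ and $s_i^2-s_k^2\ge s_m^2/4$, the error for the standardized increment $S_i-S_k$ is at most $33\ell_m$.

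**Lemma 2.** *For $k\le m$,*
$$s_k^2/s_m^2\le4E\min\{1,|S_k-S_k'|/s_m\}+8\ell_m.$$

**Proof.** Let $s_m=1$, and put $u_i=1-E\cos(U_i-U_i')$, where $U_i'$ is an independent copy of $U_i$. We have
$$(y^2-g(y))/2\le1-\cos y\le y^2/2,\qquad g(y-y')\le8g(y)+8g(y').$$
Hence $u=\sum_{i\le k}u_i$ satisfies $s_k^2-8\ell_m\le u\le1$. By independence,
$$u/2\le1-e^{-u}\le1-\prod_{i\le k}(1-u_i)=E(1-\cos(S_k-S_k'))\le2E\min\{1,|S_k-S_k'|\}.\qquad∎$$

**Lemma 3.** *If $\Delta(m)\le1/8$, then $D_m(1/2)\ge s_m/2$. For all $k\le m$ and every closed interval $I$,*
$$P(S_m-S_k\in I)\le(|I|+D_k(1/2))/s_m+4\Delta(m).$$

**Proof.** Every closed interval satisfies $P(S_m\in I)\le|I|/(2s_m)+2\Delta(m)$, which gives the first claim. For the second, choose $I'$ of length $D_k(1/2)$ with $P(S_k\in I')\ge1/2$. By independence, $P(S_m-S_k\in I)\le2P(S_m\in I+I')$. ∎

**Lemma 4.** *Assume A3, and let $0=k_0\le k_1\le\cdots$ be integers. With $C_A$ as in the proof of Theorem 2, there are events $A^+,A^-$ such that:*

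(i) *for every $j\ge0$, each of them differs from an event of $\mathcal F_{k_j}$ by probability at most $p_{j+1}$;*

(ii) *for every $n$,*
$$C_{A^+}(n)-C_{A^-}(n)\ge\frac1{96}\sum_{j\ge1:\,k_j\le n}p_j\min\{1,D_{k_j}(p_j)/s_n\};$$

(iii) $C_{A^\pm}(n)\to0$.

**Proof.** Let $Y_j=S_{k_j}-S_{k_{j-1}}$, with quantile function $F_j^{-1}$. For each nonempty block write $Y_j=F_j^{-1}(V_j)$, where $V_j$ is the probability integral transform of $Y_j$. If there are atoms, randomize the transforms by independent uniform variables formed from the digits of the one in A3. The $V_j$ are independent, uniform and $\mathcal F_{k_j}$-measurable. Put
$$A_j^+=\{V_j>1-p_{j+1}\},\qquad A_j^-=\{V_j<p_{j+1}\},\qquad\mu_j=F_j^{-1}(1/2).$$
For an empty block put $A_j^\pm=\emptyset$ and $\mu_j=0$. Let $A^\pm=\bigcup_jA_j^\pm$.

Then (i) follows from $\sum_{i>j}p_{i+1}=p_{j+1}$. Since $\chi$ is bounded and Lipschitz, (i) gives $|C_{A^\pm}(n)|\le8p_{j+1}+s_{k_j}/s_n$ for $n\ge k_j$. This proves (iii).

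For (ii), normalize so that $s_n=1$. Fix a sign and omit it from the notation. Let $E_j=\bigcap_{i<j}A_i^c$ and $\varpi_j=\prod_{i>j}P(A_i^c)$. Both $P(E_j)$ and $\varpi_j$ are at least $1/2$. The martingale expansion of $1_A$ is
$$1_A-P(A)=\sum_j\varpi_j1_{E_j}(1_{A_j}-P(A_j)).$$
Therefore
$$C_A(n)=\sum_j\varpi_jE\{1_{E_j}(1_{A_j}-P(A_j))\chi(S_n)\}.\tag{5.1}$$

Terms with $k_{j-1}\ge n$ vanish. If $k_{j-1}<n<k_j$, the expectation is the covariance of two monotone functions of $S_n-S_{k_{j-1}}$. It is nonnegative for $A^+$ and nonpositive for $A^-$, so it may be discarded.

From now on let $k_j\le n$. The expectation in (5.1) equals $\operatorname{Cov}(1_{A_j},u(Y_j))$, where $u(y)=E\{1_{E_j}\chi(S_n-Y_j+y)\}$ is nondecreasing and Lipschitz. By Chebyshev's inequality, for almost all $|y|\le2$,
$$u'(y)=P(E_j,\ |S_n-Y_j+y|<4)\ge1/2-1/4=1/4.$$
Let $\xi_j=\max\{-1,\min\{Y_j-\mu_j,1\}\}$. A median lies within one standard deviation of the mean, so $|\mu_j|\le1$. Thus $u(Y_j)-\xi_j/4$ and $\xi_j$ are both nondecreasing in $V_j$. Their covariances with $1_{A_j^+}$ are nonnegative, and those with $1_{A_j^-}$ are nonpositive. Subtracting the two versions of (5.1) gives
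$$C_{A^+}(n)-C_{A^-}(n)\ge\frac18\sum_j\tau_j,\qquad\tau_j=E(|\xi_j|;A_j^+\cup A_j^-).\tag{5.2}$$

Put $X=\sum_j|\xi_j|1_{A_j^+\cup A_j^-}$, so that $EX=\sum\tau_j$. Outside $A_i^+\cup A_i^-$, monotonicity gives $|\xi_i|\le\tau_i/p_{i+1}$. Hence
$$\min\Big\{1,\Big|S_{k_j}-\sum_{i\le j}\mu_i\Big|\Big\}\le\sum_{i\le j}|\xi_i|\le\sum_{i\le j}\frac{\tau_i}{p_{i+1}}+X,$$
and so
$$\min\{1,D_{k_j}(p_j)\}\le2\sum_{i\le j}\frac{\tau_i}{p_{i+1}}+2Q_X(p_j).$$
Multiply by $p_j$ and sum over $j$. By (3.1), the result is at most $8\sum\tau_i+4EX=12\sum\tau_i$. With (5.2), this proves (ii). ∎

**Lemma 5** (Fuk and Nagaev [7]). *For $q\ge2$ there is a constant $c(q)$ such that independent centred variables $\xi_1,\dots,\xi_m$ satisfy, for all $y>0$,*
$$P\Big(\Big|\sum\xi_i\Big|\ge y\Big)\le\frac{c(q)}{y^q}\sum E|\xi_i|^q+2\exp\Big(-\frac{y^2}{c(q)\sum E\xi_i^2}\Big).$$

**Lemma 6** (Landers and Rogge [11]). *For disjoint events $B_m\in\sigma(T)$,*
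$$\sum_m\inf_{B\in\mathcal F_k}P(B_m\triangle B)\le4\rho(\sigma(T),\mathcal F_k).$$

The infima are attained at the disjoint events $B_m'=\{P(B_m\mid\mathcal F_k)>1/2\}$. Take $B_m=\{[nT]=m\}$, and set $N'=m$ on $B_m'$ and $N'=1$ elsewhere. Then $N'$ is $\mathcal F_k$-measurable and $P(N'\ne[nT])\le4\rho(\sigma(T),\mathcal F_k)$.
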